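\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{Negotiation Games Beyond Soundness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negotiations are a model of concurrency in which groups of agents meet to agree on outcomes. Deciding whether a coalition can force termination is EXPTIME-complete, even for deterministic negotiations, and is known to be polynomial for sound, weakly deterministic ones. We give an algorithm that needs no soundness assumption. We attach to every game a number $\delta$, its \emph{defect}, computable in polynomial time, and solve games of size $s$ with $u$ nondeterministic agents in time $s^{2\delta+u+O(1)}$. The same bound holds for forcing given concluding outcomes. Sound deterministic negotiations have defect $0$, and a deterministic negotiation obtained from one of them by adding or redirecting $k$ outcomes has defect at most $k$. The known termination theorem for sound, weakly deterministic negotiations is a special case of the reduction behind our algorithm. We also prove unconditionally that, on multitape Turing machines, the exponent must grow linearly with $\delta$, even for $u=0$.
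\end{abstract}

\section{Introduction}

Esparza and Desel \cite{negI,negII} proposed negotiations as a model of distributed decision making. A negotiation is built from \emph{atoms}. In an atom some of the agents meet and select an outcome, and the outcome tells each of them which atoms it may attend next. The negotiation is \emph{sound} if every atom can occur and termination always remains possible.

Games on negotiations were introduced in \cite{games}. Two players share the control of the atoms, a scheduler decides which enabled atoms take place, and Player~1 wants the negotiation to terminate. Deciding whether she can enforce this is EXPTIME-complete, even for deterministic negotiations. The main theorem of \cite{games} says that if the negotiation is sound and weakly deterministic, then an attractor construction on the atoms finds the winner in polynomial time.

Soundness rules out deadlocks, so under this assumption Player~1 only has to avoid infinite plays. Yet one would also like to ask whether a coalition can steer a negotiation around its deadlocks. A single misdirected arc can destroy soundness, and then the attractor may name the wrong winner. The only algorithm of \cite{games} that still applies explores the state space, which is exponential in the number of agents.

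In this paper we replace the soundness assumption by a number. The \emph{defect} $\delta$ measures by how much the rank of an incidence matrix of the game exceeds its least possible value. Our main result is that every termination game of size $s$ with $u$ nondeterministic agents, sound or not, can be solved in time
\[ s^{2\delta+u+O(1)}. \]
The number of deterministic agents does not enter the exponent. Sound deterministic negotiations have defect $0$. If we add or redirect $k$ outcomes, preserving determinism, and delete any number of others, the defect is at most $k$. So for fixed $k$ the game is still solvable in polynomial time, and the algorithm does not have to know the sound negotiation we started from.

The proof has two steps. First we show that if a set of agents satisfies a certain rank equation and contains the nondeterministic agents, then the game reduces to a game on the positions of these \emph{key agents}. The reduction tolerates further agents that do not interfere with scheduling, and with the empty key set it yields the theorem of \cite{games}. Then we show that $2\delta+u$ key agents always suffice.

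The dependence on $\delta$ is optimal up to a constant factor in the exponent: deterministic games of defect at most $\delta$ require time $s^{\Omega(\delta)}$ on multitape Turing machines. This lower bound uses no complexity-theoretic assumption. For $\delta=0$ and unbounded $u$ the problem is NP-hard. Finally, we extend the upper bound to the concluding-outcome problem.

\paragraph*{Related work.}
The closest work is \cite{games}. From it we take the games, the attractor, the strategies that the attractor induces for both players, and the device of turning a hyper-arc into a node. Later papers give efficient algorithms for checking soundness and for analyzing sound deterministic negotiations \cite{EKMW,EMW}. Controller synthesis as a way of making workflow nets sound is proposed in \cite{DZ}.

The defect is inspired by the Rank Theorem for free-choice Petri nets \cite{DE}, by which the rank of the incidence matrix of a well-formed net is the number of its clusters minus one. That sound deterministic negotiations have defect $0$ is a version of this fact. Our Lemma~\ref{lem:stable} is a relative of the uniqueness theorems for blocking markings \cite{GHM}, for configurations of sound negotiations \cite{EMW}, and for markings of free-choice nets with a home cluster \cite{Aalst}. These theorems assume liveness, soundness or a home cluster. Ours assumes a rank equation instead, and applies in the presence of deadlocks.

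Unconditional lower bounds with a growing exponent are known for pebble games \cite{AIK} and for intersection problems of automata \cite{SW}. The first step of our lower bound follows this tradition, and uses ideas of \cite{CKS,Kozen}. The new step is the simulation by a negotiation of small defect.

\section{Negotiations: Syntax and Semantics}

We use the model of \cite{negI} in the form given in \cite{games}. Let $A$ be a finite set of \emph{agents}.

\smallskip\noindent\textbf{Atoms and negotiations.}
An \emph{atom} $n$ has a nonempty set $P_n\subseteq A$ of \emph{parties} and a finite nonempty set $R_n$ of \emph{outcomes}. A \emph{negotiation} $\N=(N,n_0,n_f,\X)$ consists of a finite set $N$ of atoms, distinct initial and final atoms $n_0,n_f$ with $P_{n_0}=P_{n_f}=A$, and a transition function $\X$. For $n\in N$, $a\in P_n$ and $r\in R_n$, the value $\X(n,a,r)$ is a set of atoms having $a$ as a party. It is empty exactly when $n=n_f$. The \emph{size} of $\N$ is
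\[ s=|N|+\sum_{(n,a,r)}\bigl(1+|\X(n,a,r)|\bigr). \]

\smallskip\noindent\textbf{Semantics.}
A \emph{marking} $\vx$ gives each agent $a$ the set $\vx(a)$ of atoms for which it is ready. The initial marking $\vx_0$ gives $\{n_0\}$ to all agents, and the final marking $\vx_f$ gives them $\emptyset$. An atom $n$ is \emph{enabled} at $\vx$ if all its parties are ready for it. Then $(n,r)$ can \emph{occur} for any $r\in R_n$. In the resulting marking $\vx[n,r]$ each party $a$ has the set $\X(n,a,r)$, and the other agents keep their sets. We call the pair $(n,r)$ an outcome as well. A marking is \emph{reachable} if a sequence of occurrences leads to it from $\vx_0$. A \emph{deadlock} is a marking other than $\vx_f$ that enables no atom.

\smallskip\noindent\textbf{Soundness.}
We call $\N$ \emph{sound} if each atom is enabled at some reachable marking, and $\vx_f$ can be reached from each reachable marking.

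\smallskip\noindent\textbf{Determinism and weak determinism.}
An agent $a$ is \emph{deterministic} if all sets $\X(n,a,r)$ with $n\neq n_f$ are singletons. We write $u$ for the number of nondeterministic agents, and call $\N$ \emph{deterministic} if $u=0$. We call $\N$ \emph{weakly deterministic} if for each set $\X(n,a,r)$ some deterministic agent is a party of all its atoms.

\section{Games on Negotiations}

An \emph{arena} is a negotiation with a partition $N=N_1\cup N_2$ into atoms owned by Player~1 (she) and Player~2 (he). A play starts at $\vx_0$. In each step Scheduler picks a nonempty set of enabled atoms with pairwise disjoint sets of parties. The two players simultaneously choose outcomes for the picked atoms they own, and these outcomes occur. The play stops when no atom is enabled. Strategies may depend on the whole history and on the picked set.

Player~1 wins a play of the \emph{termination game} if $n_f$ occurs. In the \emph{concluding-outcome game} each agent $a$ comes with a set $G_a$ of outcomes. She wins if $n_f$ occurs and, for each $a$, the last outcome before $n_f$ in which $a$ took part lies in $G_a$. She \emph{wins the game} if she has a strategy that wins all plays, whatever Player~2 and Scheduler do. The \emph{termination problem} and the \emph{concluding-outcome problem} ask whether she wins the respective game. Questions about a coalition are obtained by giving her the atoms in which the coalition has a majority.

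\begin{lemma}\label{lem:seq}
Player~1 wins either game iff she wins it when Scheduler may only pick one atom at a time.
\end{lemma}
\begin{proof}
Restricting Scheduler cannot harm her. Conversely, suppose she wins the restricted game. She answers a set $S$ by pretending that the atoms of $S\cap N_1$ are picked one after the other, in a fixed order. After the step she appends the outcomes chosen by Player~2 to this imagined play. Since the atoms of $S$ share no parties, each is still enabled when its turn comes. Every agent takes part in the same sequence of outcomes in both plays, so she wins the real play.
\end{proof}

From now on Scheduler picks single atoms.

Consider the following situation. After $n_0$, Father and Mother decide separately, in one-party atoms $n_{\mathtt F}$ and $n_{\mathtt M}$, whether to go to the cinema or to the theater. Cinema and theater are atoms with both parents as parties and one outcome, which leads to $n_f$. Let Player~2 own only $n_{\mathtt F}$. Every path of the negotiation leads to $n_f$, so the attractor of \cite{games} contains all atoms. Still, Player~1 loses: Scheduler lets Mother decide first, and Father goes to the other place. The defect measures the room for such disagreements.

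\subsection{The Defect}

A \emph{junction} is a pair $(a,S)$ such that $|S|\geq 2$ and $S=\X(n,a,r)$ for some $n,r$. Its only party is $a$. A \emph{node} is an atom or a junction, and a \emph{port} is a pair $(v,a)$ of a node $v$ and a party $a\in P_v$. Agent $a$ is \emph{at} the atom $n$ if $\vx(a)=\{n\}$, and at the junction $(a,S)$ if $\vx(a)=S$. Apart from $\vx_f$, we only consider markings in which each agent is at one of its nodes. We identify such a marking with the $0/1$-vector of its occupied ports. All vector spaces are over $\mathbb Q$, and $e_{v,a}$ is the unit vector of the port $(v,a)$.

Each outcome of an atom $n\neq n_f$ is a \emph{move} of $n$. Its \emph{target} for a party $a$ is the node at which $a$ is afterwards. A junction $(a,S)$ has one move for each $n\in S$, with target $n$. Moves of junctions serve only for bookkeeping and do not change the game. The \emph{effect} of a move of $v$ with targets $(w_a)_{a\in P_v}$ is the vector $\sum_{a\in P_v}(e_{w_a,a}-e_{v,a})$.

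\begin{definition}
Let $\At_0=\{n_f\}$. The set $\At_{i+1}$ consists of $\At_i$, of the junctions and atoms of $N_1$ that have a move with all targets in $\At_i$, and of the atoms of $N_2$ all of whose moves have all targets in $\At_i$. The \emph{attractor} is $\At=\bigcup_i\At_i$, and the \emph{index} of $v\in\At$ is the least $i$ with $v\in\At_i$.

A move is \emph{safe} if its node and all its targets lie in $\At$. Let $V$ be the space spanned by the effects of the safe moves. The \emph{defect} of the arena is
\[ \delta=\dim V-(|\At|-1). \]
\end{definition}

The defect can be computed in polynomial time by Gaussian elimination. The example above has six atoms and seven moves. Up to scaling, the only linear dependency between the effects says that an evening at the cinema has the same total effect as an evening at the theater. So $\delta=6-5=1$.

For each $v\in\At\setminus\{n_f\}$ we fix a \emph{base move}, all of whose targets have smaller index than $v$. Note that if $v\in N_2$, then every move of $v$ has this property, and in particular is safe. Let $b_v$ be the effect of the base move, and let $B\subseteq V$ be the span of the $b_v$.

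\begin{lemma}\label{lem:tri}
Let $z=\sum_v\lambda_vb_v$ with some $\lambda_v\neq0$, and let $w$ have maximal index among the nodes with nonzero coefficient. Then $z(w,a)=-\lambda_w$ for all $a\in P_w$. Consequently the $b_v$ are linearly independent, and $\delta=\dim V-\dim B\geq0$.
\end{lemma}
\begin{proof}
No base move with nonzero coefficient has $w$ as a target. So only $b_w$ contributes to the ports of $w$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $\N,\N'$ be arenas with the same agents and final atom. If $\At\subseteq\At'$, and every effect of a safe move of $\N$ is the effect of a safe move of $\N'$, then $\delta\leq\delta'$. In particular, giving all atoms to Player~1 does not decrease the defect.
\end{lemma}
\begin{proof}
We have $V\subseteq V'$. By Lemma~\ref{lem:tri}, a nontrivial combination of the vectors $b'_v$ with $v\in\At'\setminus\At$ is nonzero at a port of a node outside $\At$, and so does not lie in $V$. Hence $\dim V'\geq\dim V+|\At'\setminus\At|$.
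\end{proof}

\section{The Termination Problem}\label{sec:key}

One half of the attractor argument of \cite{games} does not need soundness.

\begin{lemma}\label{lem:trap}
If some agent is at a node outside $\At$, or Scheduler has just picked an atom outside $\At$, then Player~2 can ensure that $n_f$ never occurs.
\end{lemma}
\begin{proof}
Every atom of $N_2\setminus\At$ has a move with a target outside $\At$, and Player~2 always chooses such a move. Every move of an atom of $N_1\setminus\At$ has such a target. So after an atom outside $\At$ occurs, some agent is outside $\At$. An agent outside $\At$ is ready only for atoms outside $\At$, because a junction with a target in $\At$ belongs to $\At$. Hence from then on there is always an agent that is not ready for $n_f$.
\end{proof}

Inside the attractor Player~1 may still lose, as the example shows. We now identify sets of agents whose positions carry all the information she needs.

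\begin{definition}
Let $K\subseteq A$ contain all nondeterministic agents. An atom is \emph{silent} if it is not $n_f$ and has no party in $K$. Let $V_K$ be the space of vectors of $V$ that vanish on all ports of agents of $K$. We call $K$ a \emph{key set} if $\dim V_K$ equals the number of silent atoms in $\At$.
\end{definition}

The vectors $b_n$ of the silent atoms $n\in\At$ lie in $V_K$ and are independent. So $K$ is a key set iff they span $V_K$. The set $A$ is always a key set.

Fix a key set $K$. A marking $\vx\neq\vx_f$ is \emph{admissible} if all agents are at nodes of $\At$ and $\vx-\vx_0\in V$. It is \emph{stable} if it enables no silent atom. The \emph{weight} of a marking with all agents in $\At$ is the sum, over the agents, of the indices of their nodes. We make two observations.

First, safe outcomes preserve admissibility. Indeed, if a safe outcome $(n,r)$ occurs at an admissible $\vx$, then $\vx[n,r]-\vx$ is the effect of $(n,r)$ plus, for each party that is at a junction, the effect of the move from this junction to $n$. All these moves are safe.

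Second, the parties of an enabled silent atom are deterministic, so they are at this atom and ready for no other. At an admissible marking the atom therefore lies in $\At$. Its base outcome decreases the weight, and if Player~2 owns it, so do all its outcomes.

\begin{lemma}\label{lem:stable}
Let $K$ be a key set and let $\vx$ be admissible.
\begin{enumerate}[(a)]
\item Exactly one stable admissible marking agrees with $\vx$ on $K$. This marking, denoted by $\st(\vx)$, can be computed in polynomial time.
\item Every non-silent atom enabled at $\vx$ is enabled at $\st(\vx)$.
\item Let $(n,r)$ be a safe outcome of an atom enabled at $\vx$. If $n$ is silent, then $\st(\vx[n,r])=\st(\vx)$. Otherwise $\st(\vx[n,r])=\st(\st(\vx)[n,r])$.
\end{enumerate}
\end{lemma}
\begin{proof}
Starting at $\vx$, let base outcomes of silent atoms occur as long as possible. The weight is at most $s^2$ and decreases in each step. So we reach, in polynomial time, a stable admissible marking that agrees with $\vx$ on $K$. The agents that move in a step were ready only for a silent atom, so no non-silent atom gets disabled. This proves existence in (a), and (b).

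For uniqueness, let $\vy\neq\vy'$ be admissible markings that agree on $K$. Then $\vy-\vy'\in V_K$, so $\vy-\vy'=\sum_n\lambda_nb_n$, where $n$ ranges over the silent atoms of $\At$. By Lemma~\ref{lem:tri} there is a silent atom $n$ such that $\vy-\vy'$ has the same nonzero value at all ports of $n$. If this value is positive, then $\vy$ occupies all these ports. If it is negative, then $\vy'$ does. So one of the two markings enables $n$ and is not stable.

In each equation of (c), both sides are stable admissible markings that agree on $K$. By (a) they are equal.
\end{proof}

\begin{definition}
Let $K$ be a key set and $n_0\in\At$. The \emph{key game} is a turn-based game of two players. Its positions are the stable admissible markings, and it starts at $\st(\vx_0)$. At a position $\vy$, Player~2 picks an atom $n$ enabled at $\vy$.
\begin{itemize}
\item If there is no such atom, or if $n\notin\At$, then Player~2 wins.
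\item If $n=n_f$, then Player~1 wins.
\item Otherwise the owner of $n$ chooses a safe outcome $r$, and the game continues at $\st(\vy[n,r])$.
\end{itemize}
Infinite plays are won by Player~2.
\end{definition}

The reduction also works in the presence of additional agents, possibly nondeterministic, as long as they do not restrict Scheduler too much. Suppose that $\N$ results from an arena $\N^+$ by deleting some agents, and that every atom keeps a party. For a marking $\vx^+$ of $\N^+$ we write $\vx$ for its restriction to the agents of $\N$. Every atom enabled at $\vx^+$ is enabled at $\vx$.

\begin{definition}
The arena $\N^+$ is a \emph{passive extension} of $(\N,K)$ if the following holds for each of its reachable markings $\vx^+$. If $\vx$ enables some silent atom, then $\vx^+$ enables some silent atom. Otherwise $\vx^+$ enables all atoms that $\vx$ enables.
\end{definition}

In particular, $\N$ is a passive extension of $(\N,K)$.

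\begin{theorem}\label{thm:key}
Let $K$ be a key set of an arena $\N$ of size $s$, and let $\N^+$ be $\N$ or any other passive extension of $(\N,K)$. Player~1 wins the termination game on $\N^+$ iff $n_0\in\At$ and she wins the key game of $\N$. This condition can be decided in time $s^{|K|+O(1)}$.
\end{theorem}
\begin{proof}
Every play of $\N^+$ restricts to a sequence of occurrences of $\N$, so Lemma~\ref{lem:trap} applies to it. This settles the case $n_0\notin\At$. Assume $n_0\in\At$, so that $\vx_0$ is admissible. In both directions we accompany the play of $\N^+$ by a play of the key game, with the following invariant: if $\vx^+$ is the current marking, then $\vx$ is admissible and $\st(\vx)$ is the current position.

\smallskip\noindent($\Leftarrow$): Let $\sigma$ be a winning strategy of Player~1 in the key game. Suppose Scheduler picks the atom $n$. Then $n$ is enabled at $\vx$.

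If $n$ is silent and Player~1 owns it, she chooses the base outcome. So, whoever owns a silent atom, its outcome is safe and decreases the weight. We make no move in the key game, and the invariant is preserved by Lemma~\ref{lem:stable}(c).

If $n$ is not silent, then it is enabled at $\st(\vx)$ by Lemma~\ref{lem:stable}(b), and we let Player~2 pick it in the key game. Since $\sigma$ is winning, $n\in\At$. If $n=n_f$, Player~1 has won. Otherwise, if she owns $n$, she chooses the outcome prescribed by $\sigma$. If Player~2 owns $n$, his outcome is safe and we copy it to the key game. Again Lemma~\ref{lem:stable}(c) preserves the invariant.

Since $\sigma$ is winning, only finitely many steps use non-silent atoms. All other steps decrease the weight, so the play is finite. Suppose it ends in a deadlock $\vx^+$. By passivity $\vx$ enables no silent atom, and then, again by passivity, no atom at all. So $\vx=\st(\vx)$ is a position at which Player~2 wins, contradicting the choice of $\sigma$. Hence $n_f$ occurs.

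\smallskip\noindent($\Rightarrow$): Suppose Player~1 does not win the key game. It is a finite reachability game, so Player~2 has a winning strategy $\tau$. We describe how he and Scheduler defeat any strategy of Player~1 on $\N^+$.

If $\vx$ is not stable, Scheduler picks a silent atom enabled at $\vx^+$, which exists by passivity. If Player~2 owns it, he chooses any outcome. If $\vx$ is stable, then it is the current position. If it enables no atom, the play has ended in a deadlock. Otherwise Scheduler picks the atom prescribed by $\tau$. This atom is not $n_f$, and by passivity it is enabled at $\vx^+$. If it lies in $N_2\cap\At$, Player~2 chooses the outcome prescribed by $\tau$.

As soon as an atom outside $\At$ is picked, or Player~1 chooses an outcome that is not safe, Player~2 wins by Lemma~\ref{lem:trap}. As long as this does not happen, Lemma~\ref{lem:stable}(c) preserves the invariant and Scheduler does not pick $n_f$. So $n_f$ never occurs.

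\smallskip
It remains to bound the running time. Each agent has at most $s$ nodes, so by Lemma~\ref{lem:stable}(a) the key game has at most $s^{|K|}$ positions. We generate those reachable from $\st(\vx_0)$, spending polynomial time on each. A reachability game on an explicit graph can be solved in linear time.
\end{proof}

For $K=A$ we obtain the EXPTIME upper bound of \cite{games}. At the other extreme, $K=\emptyset$ gives its main theorem.

\begin{corollary}\label{cor:sound}
Let $\N^+$ be a sound, weakly deterministic arena, and let $\N$ be its restriction to the deterministic agents. Then $\N$ has defect $0$, the empty set is a key set of $\N$, and $\N^+$ is a passive extension of $(\N,\emptyset)$. Player~1 wins the termination game on $\N^+$ iff $n_0\in\At$.
\end{corollary}
\begin{proof}
By soundness each atom other than $n_0$ belongs to some set $\X(n,a,r)$. So every atom has a deterministic party, and $\N$ is well defined. For $K=\emptyset$ all atoms but $n_f$ are silent. A reachable non-final marking $\vx^+$ enables some atom $n$, which is also enabled at $\vx$. If $\vx$ enables a silent atom, then by determinism it does not enable $n_f$, and so $n$ is silent. Otherwise $n=n_f$ is the only atom enabled at $\vx$. This is the condition for passivity.

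Let $\vx_*$ be the marking of $\N$ with all agents at $n_f$. We claim:
\begin{equation}\label{eq:base}
\text{if $\vx^+$ is reachable and $\vx$ has all agents in $\At$, then $\vx-\vx_*\in B$.}
\end{equation}
To see this, let base outcomes of silent atoms occur in $\N^+$ as long as possible. The weight decreases, so this process stops. By soundness $n_f$ is then enabled, which proves the claim.

To compute the defect we may assume, by Lemma~\ref{lem:mono}, that Player~1 owns all atoms. Then Player~2 has no choices. So by Lemma~\ref{lem:trap} and soundness, every reachable non-final marking has all deterministic agents in $\At$. Since every atom is enabled at such a marking, $\At=N$, and every move leads from one such marking to another. By (\ref{eq:base}) all effects lie in $B$. Thus $\delta=0$, which says that $\emptyset$ is a key set.

Return to the given partition of the atoms, and let $n_0\in\At$. By (\ref{eq:base}) the stable marking $\vx_*$ is admissible. So it is the only position of the key game, and Player~1 wins there. Now apply Theorem~\ref{thm:key}.
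\end{proof}

\section{Termination in Negotiations of Bounded Defect}\label{sec:defect}

A small defect bounds a dimension, but it does not bound the number of moves with an effect outside $B$, nor the number of agents taking part in them. We show that it nevertheless yields a small key set. The reason is that each dimension of $V/B$ can be detected by comparing just two agents.

\begin{theorem}\label{thm:main}
Every arena of size $s$ and defect $\delta$ with $u$ nondeterministic agents has a key set of at most $2\delta+u$ agents, computable in polynomial time. Consequently, the termination problem can be solved in time $s^{2\delta+u+O(1)}$.
\end{theorem}
\begin{proof}
We work with vectors indexed by the ports of the nodes of $\At$. The \emph{route} of such a port $(v,a)$ starts at $v$ and repeatedly passes to the target for $a$ of the current base move. Indices decrease along the route, so it ends at $n_f$. Define a linear map $\rho$ by
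\[ \rho(e_{v,a})=\sum_{w\text{ on the route of }(v,a)}e_{w,a}. \]
It has the following properties.
\begin{enumerate}[(i)]
\item It is injective: if the ports are ordered by index, its matrix is triangular with ones on the diagonal.
\item The coordinates of an agent in $\rho(z)$ depend only on the coordinates of the same agent in $z$.
\item We have $\rho(b_v)=-\sum_{a\in P_v}e_{v,a}$, because the base move of $v$ removes the first node from the route of each party.
\item If $z\in V$, then $\rho(z)(n_f,a)=\sum_vz(v,a)=0$ for all $a$. Indeed, every route contains $n_f$, and in every effect the coordinates of each agent sum to zero.
\end{enumerate}
For $v\in\At$ and $a,a'\in P_v$, consider the linear form on $V$ given by
\[ \varphi_{v,a,a'}(z)=\rho(z)(v,a)-\rho(z)(v,a'). \]
Intuitively, it records whether $a$ and $a'$ disagree on a future meeting at $v$. All these forms vanish at $z\in V$ iff $\rho(z)$ is constant on the ports of each node. By (iii) and (iv), this holds iff $\rho(z)\in\rho(B)$, and by (i), iff $z\in B$. So the forms span a space of dimension $\dim V-\dim B=\delta$.

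By Gaussian elimination, choose $\delta$ of the forms that span this space. Let $K$ consist of the agents $a,a'$ named in the chosen forms, together with the nondeterministic agents. Then $|K|\leq2\delta+u$.

Let $z\in V_K$. By (ii), $\rho(z)$ vanishes on all ports of agents of $K$. So the chosen forms vanish at $z$, hence all forms do, and $z=\sum_v\lambda_vb_v$ for suitable coefficients. If $v$ has a party $a\in K$, then (iii) gives $\lambda_v=-\rho(z)(v,a)=0$. This applies in particular to all junctions. So $z$ is a combination of the vectors $b_n$ of silent atoms, and $K$ is a key set. The time bound follows from Theorem~\ref{thm:key}.
\end{proof}

\begin{corollary}\label{cor:main}
The following holds for the termination game.
\begin{enumerate}[(a)]
\item On every class of arenas with bounded $\delta$ and $u$, the winner can be found in polynomial time.
\item If Player~1 wins, she has a winning strategy that depends only on the atoms picked by Scheduler in the current step and on the current nodes of $2\delta+u$ or fewer fixed agents.
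\item Let $\N$ arise from a sound deterministic negotiation by deleting any number of outcomes, adding $k$ outcomes with one successor atom per party, and then inserting a total of $h$ further atoms into the sets $\X(n,a,r)$. Then $\delta\leq k+h$ for every partition of the atoms, and the winner can be found in time $s^{2k+3h+O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) is immediate.

(b) In the proof of Theorem~\ref{thm:key}, take $\sigma$ memoryless. The position $\st(\vx)$ is determined by the nodes of the key agents. The construction of Lemma~\ref{lem:seq} needs in addition only the picked set.

(c) Let $\N'$ be $\N$ with the deleted outcomes put back and all atoms given to Player~1, and let $j$ be its number of junctions. The proof of Corollary~\ref{cor:sound} shows that in the sound negotiation, with Player~1 owning everything, all atoms lie in the attractor and the effects span a space of dimension $|N|-1$. An insertion replaces a target by a junction that has a move to this target. So, by induction on the index, all atoms lie in the attractor of $\N'$, and then so do all junctions.

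Every effect of $\N'$ is a linear combination of effects of the sound negotiation, effects of the $k$ new outcomes before the insertions, and effects of moves of junctions. The junctions have at most $j+h$ moves in total. By Lemma~\ref{lem:mono},
\[ \delta\leq\delta'\leq(|N|-1+k+j+h)-(|N|+j-1)=k+h. \]
Finally, $u\leq h$.
\end{proof}

One might hope to move $\delta$ out of the exponent. This is impossible, and the same is true of the parameter $k$ in part (c).

\begin{theorem}\label{thm:lower}
Let $j\geq3$. No deterministic multitape Turing machine solves the termination problem in time $O(s^j)$ on the deterministic arenas of defect at most $80j+140$. This holds even for the deterministic arenas that arise from a sound deterministic negotiation by deleting outcomes and adding at most $80j+140$ new ones.
\end{theorem}

The proof is in the appendix. We distribute a computation over $O(j)$ finite automata that read a common word, and let a pair of agents simulate each automaton. The pairs do not meet during the simulation. Instead, Player~1 can force termination whenever her opponents let two neighboring automata get out of step. To do so she needs only a constant number of exits per automaton, which keeps the defect small.

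Unless P${}={}$NP, the parameter $u$ cannot be dropped either.

\begin{theorem}\label{thm:u}
For arenas of defect $0$ the termination problem is NP-hard, and W[1]-hard with parameter $u$.
\end{theorem}
\begin{proof}
Deciding whether a graph has an independent set of size $k\geq2$ is NP-hard, and W[1]-hard with parameter $k$ \cite{DF}. Take agents $1,\ldots,k$, and give all atoms to Player~1. The only outcome of $n_0$ sends each agent $i$ to a one-party atom $c_i$, which has one outcome per vertex. For $i\neq i'$ and equal or adjacent vertices $p,p'$, there is a \emph{conflict atom} $\{(i,p),(i',p')\}$ with parties $i,i'$. Its only outcome sends both back to it. After choosing $p$, agent $i$ is ready for $n_f$ and for all conflict atoms containing $(i,p)$.

If Player~1 chooses $k$ distinct independent vertices, no conflict atom is ever enabled and $n_f$ occurs. Otherwise Scheduler picks a conflict atom after all $c_i$ have occurred, and she loses.

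The attractor consists of all nodes except the conflict atoms. The only safe move of a junction is its base move, which leads to $n_f$. If the base move of $c_i$ leads to the junction $v$, then its move to a junction $w$ has effect $b_{c_i}+b_v-b_w$. So $V=B$ and $\delta=0$, while $u=k$.
\end{proof}

\section{The Concluding-Outcome Problem}

The goals of deterministic agents can be built into the arena by redirecting arcs, as in \cite{games}. We check that this does not increase the defect. The goals of the other agents can be followed in the key game.

\begin{theorem}
For arenas of size $s$ and defect $\delta$ with $u$ nondeterministic agents, the concluding-outcome problem can be solved in time $s^{2\delta+u+O(1)}$.
\end{theorem}
\begin{proof}
For each deterministic agent $a$, add a one-party atom $\mathit{bad}_a$ whose only outcome sends $a$ back to it. Whenever $\X(n,a,r)=\{n_f\}$ and $(n,r)\notin G_a$, send $a$ to $\mathit{bad}_a$ instead. Call the new arena $\N'$. After such an outcome Player~1 has lost in both arenas, and until then they behave alike. So it suffices to solve the game on $\N'$ with the goals of the nondeterministic agents only.

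No atom $\mathit{bad}_a$ enters the attractor of $\N'$, so no redirected outcome is safe. By induction $\At'_i\subseteq\At_i$ for all $i$, and every safe move of $\N'$ is a safe move of $\N$. Lemma~\ref{lem:mono} gives $\delta'\leq\delta$. By Theorem~\ref{thm:main} we find a key set $K$ of $\N'$ with at most $2\delta+u$ agents.

Extend the positions of the key game by one bit for each nondeterministic agent $a$, telling whether its last outcome lies in $G_a$. When $n_f$ is picked, Player~1 wins iff all bits are set. Silent atoms have no nondeterministic parties and do not change the bits. So in both simulations of Theorem~\ref{thm:key} the bits agree with the real play, and if $n_f$ is picked, the two plays have the same winner. The other cases of that proof are unchanged.

The node of a key agent and its bit, if it has one, are determined by the last outcome in which the agent took part. This leaves at most $s$ possibilities per agent, including the initial one. So at most $s^{|K|}$ extended positions are reachable.
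\end{proof}

\section{Conclusions}

We have shown that deterministic negotiation games can be solved in polynomial time whenever their defect is bounded, whether or not they are sound. In general $2\delta+u$ agents carry all the information that Player~1 needs. For deterministic arenas the best possible exponent grows linearly with $\delta$.

Two questions remain. The coefficients of $\delta$ in our upper and lower bounds are $2$ and $1/80$, and we do not know the true value. Further, our results allow an unbounded number of nondeterministic agents only if they are passive. Like soundness, this is a behavioral assumption, and the algorithm does not check it. Broad syntactic conditions that imply passivity would be useful.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:lower}}

A \emph{word game} consists of complete deterministic automata $M_1,\ldots,M_m$ over $\{0,1\}$, with $m\geq2$, each having a set of \emph{rejecting} states. The states of $M_1$ are divided between two players, Prover and Refuter. They build an infinite word, which all automata read, and the owner of the current state of $M_1$ chooses the next bit. Prover wins iff no automaton is ever in a rejecting state. This is a finite safety game, so one of the players has a winning strategy.

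The first lemma is standard in substance. It combines the alternating simulation of deterministic time \cite{CKS} with the distribution of a computation over several automata \cite{Kozen,SW}.

\begin{lemma}\label{lem:word}
Let $k\geq2$, and let $L$ be decided by a deterministic one-tape Turing machine in time $O(\ell^{k-1})$. From any sufficiently long input $w$ of length $\ell$ one can construct in time $O(\ell^3)$ a word game with $2k+1$ automata of $O(\ell)$ states each, which Prover wins iff $w\in L$. The constants depend on $k$ and on the machine.
\end{lemma}
\begin{proof}
We may assume that the machine starts on cell $0$, never moves to the left of it, and repeats its last configuration after halting. We also assume that it accepts in a unique state, with its head on a blank in cell $0$. Let $T=\ell^k$. For large $\ell$ the machine halts in fewer than $T-2$ steps.

For $0\leq t,p<T$, let $C(t,p)$ be the content of cell $p$ at time $t$, together with the state if the head is there. There are a fixed function $g$ and a fixed symbol $\gamma_{\mathrm{acc}}$ such that, for $t>0$ and with positions taken modulo $T$,
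\[ C(t,p)=g\bigl(C(t-1,p-1),\,C(t-1,p),\,C(t-1,p+1)\bigr), \]
and $w\in L$ iff $C(T-1,0)=\gamma_{\mathrm{acc}}$.

Consider a game on \emph{claims} $(t,p,\gamma)$, read as $C(t,p)=\gamma$, which starts at $(T-1,0,\gamma_{\mathrm{acc}})$. If $t>0$, Prover must name a triple $(\gamma_{-1},\gamma_0,\gamma_1)$ that $g$ maps to $\gamma$, or lose. Refuter picks $e\in\{-1,0,1\}$, and the next claim is $(t-1,p+e,\gamma_e)$. If $t=0$, Prover wins iff the claim is true. Prover can keep a true claim true, and Refuter can keep a false claim false. So Prover wins iff $w\in L$.

To obtain a word game, write $t$ and $p$ with $k$ digits each in base $\ell$. In every round Prover writes a block of bits encoding a triple and a \emph{profile}. The profile says for each of the $2k$ digits whether it is $0$, $\ell-1$, or neither. Then Refuter writes a block encoding $e$. The lengths of the blocks do not depend on $\ell$, and we let every block encode some value. All automata store the bits of the current round, which also determine whose turn it is.

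For each digit there is an automaton that stores it, rejects if the profile is wrong about it, and updates it at the end of the round. It can do so because the profile and $e$ determine all carries. One more automaton, $M_1$, stores and updates $\gamma$ and the lowest digit of $p$. If the profile says $t>0$, it rejects unless $g$ maps the triple to $\gamma$. If the profile says $t=0$, it rejects unless $\gamma=C(0,p)$. Since $w$ occupies the cells $0,\ldots,\ell-1$, this value is determined by the profile and the lowest digit of $p$. After a round whose profile says $t=0$, every automaton that has not rejected enters a non-rejecting sink.

Prover loses on the first false profile, and with true profiles the word game is the game on claims. Each automaton has $O(\ell)$ states, and its table can be written down directly.
\end{proof}

\begin{lemma}\label{lem:arena}
Fix $m\geq2$. From a word game with $m$ automata and $\ell$ states in total one can construct in time $O(\ell^3)$ a deterministic arena of size $O(\ell)$ such that:
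\begin{enumerate}[(a)]
\item Player~1 wins the termination game iff Refuter wins the word game.
\item The arena arises from a sound deterministic negotiation by deleting outcomes and adding at most $20m$ new ones.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{label} is a pair $(c,z)\in\mathbb Z_3\times\{0,1\}$. It will record the number of bits an automaton has read, modulo $3$, and the last of these bits. An ordered pair of labels $((c,z),(c',z'))$ is a \emph{clash} if $c-c'=2$ in $\mathbb Z_3$, or if $c=c'$ and $z\neq z'$.

A \emph{signal} is a label or one of the symbols $\sL_\kappa,\sR_\kappa$ with $\kappa\in\{0,1,2\}$. These symbols have \emph{color} $\kappa$, and labels have color $0$. An \emph{exit} is one of the following $20$ pairs of signals of equal color:
\begin{itemize}
\item $(\sL_\kappa,\sL_\kappa)$ and $(\sR_\kappa,\sR_\kappa)$ for $\kappa\in\{0,1,2\}$;
\item $(\sL_\kappa,\sR_\kappa)$ for $\kappa\in\{1,2\}$;
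\item $(\sL_0,\lambda)$ and $(\lambda,\sR_0)$ for each label $\lambda$.
\end{itemize}

\noindent\textbf{The arena.}
For each automaton $M_i$ there is a \emph{component} with two agents $a_i,a_i'$. Component $1$ may only use exits whose first entry is some $\sL_\kappa$, and component $m$ only exits whose second entry is some $\sR_\kappa$. The others may use all exits. Component $i$ has the following atoms, all with parties $a_i,a_i'$.
\begin{itemize}
\item A \emph{waiting atom} $W_i(q,\lambda)$ for each state $q$ of $M_i$ and label $\lambda$. It has outcomes $\mathtt{stop}_1$ and $\mathtt{stop}_2$. If $q$ is not rejecting, it has further outcomes: $\mathtt{go}_{\{0,1\}}$ if $i=1$ and $q$ belongs to Refuter, and $\mathtt{go}_{\{0\}}$, $\mathtt{go}_{\{1\}}$ otherwise.

\item A \emph{reply atom} $Q_i(q,\lambda,o)$ for each outcome $o$ of $W_i(q,\lambda)$, to which $o$ sends both agents. If $o=\mathtt{go}_Z$ and $\lambda=(c,z)$, then for each $z'\in Z$ the reply atom has an outcome that \emph{reads} $z'$. It sends both agents to $W_i(q',(c+1,z'))$, where $q'$ is the $z'$-successor of $q$.

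In addition, every reply atom \emph{offers} the following exits, as far as the component may use them: all $(\sL_\kappa,\sL_\kappa)$ and $(\sR_\kappa,\sR_\kappa)$; the exit $(\sL_0,\lambda)$; each $(\mu,\sR_0)$ such that $(\mu,\lambda)$ is a clash; and $(\sL_\kappa,\sR_\kappa)$ if $o=\mathtt{stop}_\kappa$. For each offered exit $(y,y')$ it has an outcome sending both agents to $E_i(y,y')$.

\item An \emph{exit atom} $E_i(y,y')$ for each exit the component may use. Its only outcome sends $a_i$ to $J_{i-1}(y)$, or to $n_f$ if $i=1$. It sends $a_i'$ to $J_i(y')$, or to $n_f$ if $i=m$.
\end{itemize}
Here $J_i(y)$, for $1\leq i<m$ and a signal $y$, is a \emph{link atom} with parties $a_i',a_{i+1}$, whose only outcome sends both to $n_f$. The only outcome of $n_0$ sends each component to the waiting atom of its initial state with label $(0,0)$. Player~2 owns the waiting atoms, and Player~1 owns all others. The bounds on size and time are clear.

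By the label of a component we mean the label in its most recent waiting or reply atom. The atom $n_f$ occurs in a play iff all components take exits and these \emph{fit}, that is, have the form $(y_0,y_1),(y_1,y_2),\ldots,(y_{m-1},y_m)$. Since $y_0$ is an $\sL$-symbol and $y_m$ is an $\sR$-symbol, the sequence $y_0\cdots y_m$ then has one of two shapes:
\begin{enumerate}[(I)]
\item $\sL_\kappa\cdots\sL_\kappa\,\sR_\kappa\cdots\sR_\kappa$ with $\kappa\in\{1,2\}$. This requires that Player~2 has chosen $\mathtt{stop}_\kappa$ in some component.
\item $\sL_0\cdots\sL_0\,\lambda\,\sR_0\cdots\sR_0$. This requires that the last labels of some components $i$ and $i+1$ form a clash.
\end{enumerate}

\noindent\textbf{Part (a), ($\Leftarrow$):}
Suppose Refuter has a winning strategy. An \emph{alarm} is a marking in which some component is at a reply atom with $o=\mathtt{stop}_\kappa$, or the labels of some components $i$ and $i+1$ form a clash. Until the first alarm Player~1 only reads bits. When she has a choice of bits, she applies Refuter's strategy to the word read by component $1$.

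At the first alarm she fixes a fitting sequence of exits. If the alarm is a stop in component $i$, she takes shape (I) with the exit $(\sL_\kappa,\sR_\kappa)$ in component $i$. If it is a clash between $i$ and $i+1$, she takes shape (II), where $y_i$ is the label of component $i$. From then on she chooses the fixed exit at every reply atom. Labels no longer change, so these exits are offered. Each component makes at most three more steps, and $n_f$ occurs.

It remains to exclude a play without alarm. Such a play is infinite. Let $t_i$ be the number of bits read so far by component $i$. The difference $t_i-t_{i+1}$ starts at $0$ and changes by at most one in each step. The values $-1$ and $2$ would give a clash, so it stays in $\{0,1\}$. Hence every component reads infinitely many bits. Just after component $i+1$ reads its $t$-th bit, the difference has dropped to $0$, so $t_i=t$. As there is no clash, the $t$-th bits of the two components agree. Thus all components read the same infinite word, and this word is consistent with Refuter's strategy. But no automaton is ever in a rejecting state, since a component cannot read from such a state. This contradicts the choice of the strategy.

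\smallskip\noindent\textbf{Part (a), ($\Rightarrow$):}
Suppose Prover has a winning strategy. Scheduler serves the components in the cyclic order $1,\ldots,m$, each time picking the waiting atom and then the reply atom. In component $1$, Player~2 chooses $\mathtt{go}_{\{0,1\}}$ at Refuter's states. At Prover's states he chooses $\mathtt{go}_{\{z\}}$ for the bit $z$ prescribed by the strategy. In the other components he copies the bit that component $1$ has just read. As long as Player~1 takes no exit, no rejecting state is reached, so these outcomes exist. Moreover, no clash between neighbors arises.

If she never takes an exit, the play is infinite. Otherwise let $\kappa$ be the color of her first exit. At this moment no stop has been chosen, and all other components are at waiting atoms. In each of them Player~2 now chooses $\mathtt{stop}_{\kappa'}$, where $\kappa'\in\{1,2\}\setminus\{\kappa\}$. No label changes any more. A fitting sequence would have color $\kappa$. Shape (I) is impossible because $\mathtt{stop}_\kappa$ is never chosen, and shape (II) is impossible because there is no clash. So $n_f$ does not occur.

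\smallskip\noindent\textbf{Part (b).}
Modify the arena as follows. Let every exit atom send both its parties to $n_f$. For every atom $n\notin\{n_0,n_f\}$, give $n_0$ an additional outcome that sends the parties of $n$ to $n$ and all other agents to $n_f$.

Now every atom can be enabled. In every non-final marking reached after $n_0$, the agents that are not at $n_f$ form disjoint pairs, each pair being at an atom with exactly these two parties. Each pair can proceed to $n_f$ on its own, because every waiting atom has a stop outcome and every reply atom offers an exit. So the modified negotiation is sound and deterministic. We recover the arena by deleting the additional outcomes of $n_0$ and replacing the outcomes of the at most $20m$ exit atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the time hierarchy theorem \cite{HaS,HeS}, some language $L$ is decidable by a deterministic multitape machine in time $O(\ell^{j+1})$, but by none in time $O(\ell^j)$. By the quadratic simulation of \cite{HaS}, a one-tape machine decides $L$ in time $O(\ell^{2j+2})$.

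Apply Lemma~\ref{lem:word} with $k=2j+3$, and then Lemma~\ref{lem:arena} with $m=2k+1=4j+7$. From an input $w$ of sufficiently large length $\ell$ we obtain, in time $O(\ell^3)$, a deterministic arena of size $O(\ell)$ on which Player~1 wins iff $w\notin L$. It arises from a sound deterministic negotiation by deleting outcomes and adding at most $20m=80j+140$ new ones. By Corollary~\ref{cor:main}(c), its defect is at most $80j+140$. An algorithm running in time $O(s^j)$ on such arenas would decide $L$ in time $O(\ell^3+\ell^j)=O(\ell^j)$, a contradiction.
\end{proof}

\end{document}
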